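\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{{\rm St}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{Quadratic Optimization with Orthogonality Constraints:\\ Sharp {\L}ojasiewicz Inequalities, Global Error Bounds, and the Complexity of Line-Search Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Wu and So proved that $\tr(X^TAXB)$ satisfies a {\L}ojasiewicz inequality with exponent $1/2$, and a Lipschitzian error bound, near its critical points on the Stiefel manifold. For all symmetric $A$ and $B$, we find the largest spectral-norm radius on which this inequality holds around every critical point, and the best constant for each smaller radius. The radius is always $\sqrt2$, and the constant depends on $A$ and $B$ only through their eigenvalue gaps. We also prove a sharp {\L}ojasiewicz inequality on the whole manifold. We determine the best constant in the global error bound exactly for generic data, and within a factor of $1.85$ for all data. As a consequence, from any starting point, Armijo line search has at most $C\log(1/\varepsilon)$ iterates with gradient norm above a small $\varepsilon$, where $C$ is explicit and polynomial in the size and conditioning of the problem.
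\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) and its weighted variants are instances of
\begin{equation}\label{eq:problem}
\min_{X\in\St(m,n)}\ \left\{F(X)=\tr\left(X^TAXB\right)\right\},
\end{equation}
where $\St(m,n)=\{X\in\R^{m\times n}\mid X^TX=I_n\}$ and $A\in\R^{m\times m}$, $B\in\R^{n\times n}$ are symmetric. A standard way to solve~\eqref{eq:problem} is to move along a tangent descent direction $-D_\rho(X)$ and retract to the manifold~\cite{AMS08,JD15}. Here $\rho>0$ is a parameter, and $D_{1/4}$ is the Riemannian gradient. Let $\cX$ be the set of critical points. Liu, Wu and So~\cite[Theorems 1 and 2]{LWS15} showed that for some $\delta,\eta>0$,
\begin{align}
|F(X)-F(X^*)|^{1/2}&\le\eta\|D_\rho(X)\|_F &&\text{if } X^*\in\cX \text{ and } \|X-X^*\|_F\le\delta, \label{eq:oldL}\\
\dist(X,\cX)&\le\eta\|D_\rho(X)\|_F &&\text{if } \dist(X,\cX)\le\delta. \label{eq:oldE}
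\end{align}
They deduced that line-search methods eventually converge linearly. The journal version also contains a global form of~\eqref{eq:oldE}~\cite[Corollary 1]{LSW19}. The exponents cannot be improved, but the speed of the methods is governed by $\delta$ and $\eta$. To our knowledge, sharp or nearly sharp values have been obtained only when $B$ is a multiple of the identity. In that case, explicit versions of~\eqref{eq:oldL} at the global minimizer were proved by Zhang, Reddi and Sra~\cite{ZRS16} for $n=1$ and by Alimisis and Vandereycken~\cite[Proposition 10]{AV22} for all $n$. Recently, Wang, Hu and Wai~\cite[Proposition 1]{WHW26} gave a tight version, in which the eigengap is multiplied by the squared cosine of the largest principal angle. These results need a positive gap at the $n$-th eigenvalue and do not cover saddle points. For the error bound, Balashov and Tremba~\cite[Lemma 2]{BT19} gave an explicit global constant when $n=1$ and $A$ has simple eigenvalues. For arbitrary starting points, the general theory~\cite{BAC19} gives an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ iterations.

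In this paper we prove the optimal form of~\eqref{eq:oldL} for every $A$, $B$ and $\rho$, with saddle points and repeated eigenvalues included (Theorem~\ref{thm:local}). We then remove the restriction to a neighborhood, at the cost of a factor of $2$ that is again optimal (Theorem~\ref{thm:global}). Theorem~\ref{thm:eb} gives the best global constant in~\eqref{eq:oldE}, exactly for generic data and up to an absolute factor otherwise. None of these constants involves the dimensions or the norms of $A$ and $B$. The results lead to a complexity bound for line-search methods that is logarithmic in $1/\varepsilon$ and uniform in the starting point (Theorem~\ref{thm:alg}). Our proofs do not use the results of~\cite{LWS15}. In particular, we do not derive the {\L}ojasiewicz inequality from the error bound, because that step loses a condition number. Instead, we write $F$ as an integral of block Rayleigh quotients over a nested family of subspaces. For the global inequality, we round all these subspaces at once by coupling determinantal measures.

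We write $\|\cdot\|_2$ for the spectral norm, $\langle M,N\rangle=\tr(M^TN)$, and $[M,N]=MN-NM$. The distance $\dist(X,\cX)$ is measured in the Frobenius norm. All projectors are orthogonal.

\section{Background and Main Results}
\subsection{First-Order Optimality Condition}
As in~\cite{JD15,LWS15}, with $G=\nabla F(X)=2AXB$, let
\begin{equation}\label{eq:D}
D_\rho(X)=(I_m-XX^T)G+2\rho X\left(X^TG-G^TX\right),
\end{equation}
so that $\cX=\{X\in\St(m,n)\mid D_\rho(X)=0\}$. After orthogonal changes of coordinates, we may assume that $A={\rm Diag}(a_1,\ldots,a_m)$ and $B={\rm Diag}(b_1,\ldots,b_n)$. Put $b_{n+1}=\cdots=b_m=0$ and
$$
\cP=\{(k,l)\in\{1,\ldots,m\}^2\mid b_k\ne b_l\},\qquad
\omega_{kl}=\begin{cases}16\rho^2&\text{if }k,l\le n,\\ 2&\text{otherwise.}\end{cases}
$$
Given $X\in\St(m,n)$, we extend its columns $x_1,\ldots,x_n$ to an orthonormal basis $x_1,\ldots,x_m$ of $\R^m$.

\begin{prop}\label{prop:D}
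For all $X\in\St(m,n)$,
\begin{equation}\label{eq:Dnorm}
\|D_\rho(X)\|_F^2=\sum_{(k,l)\in\cP}\omega_{kl}(b_k-b_l)^2\left(x_k^TAx_l\right)^2 .
\end{equation}
In particular, $X\in\cX$ if and only if $A$ commutes with $XBX^T$.
\end{prop}
\begin{proof}
The two terms in~\eqref{eq:D} are orthogonal. Their squared norms are $4\sum_{l\le n<k}b_l^2(x_k^TAx_l)^2$ and $16\rho^2\|[X^TAX,B]\|_F^2$, which gives~\eqref{eq:Dnorm}. The last assertion follows from $x_k^T[A,XBX^T]x_l=(b_l-b_k)x_k^TAx_l$.
\end{proof}

\subsection{Eigenvalue Gaps}
If $A$ is a multiple of $I_m$ or $\cP$ is empty, then $F$ is constant. We exclude these cases throughout. Let $g_A$ and $g_B$ be the smallest positive differences between eigenvalues of $A$ and of $B$, respectively, with $g_B=\infty$ if $B$ is a multiple of $I_n$. Let $g_0=\min\{|b_k|\mid b_k\ne0\}$ if $m>n$, and $g_0=\infty$ if $m=n$. Our results involve the two numbers
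\begin{align}
\lambda&=g_A\min\left\{32\rho^2g_B,\ 4g_0\right\}=2g_A\min_{(k,l)\in\cP}\omega_{kl}|b_k-b_l|, \label{eq:lambda}\\
\nu&=g_A\min\left\{4\rho g_B,\ 2g_0\right\}=g_A\min_{(k,l)\in\cP}\sqrt{2\omega_{kl}/n_{kl}}\,|b_k-b_l|, \label{eq:nu}
\end{align}
where $n_{kl}\in\{1,2\}$ counts how many of $k,l$ are at most $n$. For the Riemannian gradient, $\lambda=2\nu$.

\subsection{{\L}ojasiewicz Inequalities and Error Bound}
\begin{thm}[Sharp {\L}ojasiewicz Inequality]\label{thm:local}
For all $X^*\in\cX$ and $X\in\St(m,n)$ with $\|X-X^*\|_2<\sqrt2$,
\begin{equation}\label{eq:local}
|F(X)-F(X^*)|^{1/2}\le\frac{\|D_\rho(X)\|_F}{\sqrt\lambda\left(1-\frac12\|X-X^*\|_2^2\right)}.
\end{equation}
For every $A,B,\rho$ and every $\delta\in(0,\sqrt2)$, there are $X,X^*$ with $\|X-X^*\|_2=\delta$ for which the two sides are equal and positive. Moreover, there are always two critical points at spectral distance $\sqrt2$ with different objective values.
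\end{thm}
Thus~\eqref{eq:oldL} holds for every $\delta<\sqrt2$ with $\eta=\lambda^{-1/2}(1-\delta^2/2)^{-1}$. It holds even on the larger spectral-norm ball, and there neither $\eta$ nor the range of $\delta$ can be improved for any instance. Proposition~\ref{prop:pointwise} below refines the constant at an individual critical point.

Since $F$ has several critical values, a global inequality must allow the critical value to depend on $X$.

\begin{thm}[Global {\L}ojasiewicz Inequality]\label{thm:global}
For all $X\in\St(m,n)$,
\begin{equation}\label{eq:global}
\min_{X^*\in\cX}|F(X)-F(X^*)|\le\frac2\lambda\,\|D_\rho(X)\|_F^2 .
\end{equation}
For every $m\ge2$, $n\le m$ and $\rho>0$, there are $A,B,X$ for which the two sides are equal and positive.
\end{thm}

\begin{thm}[Global Error Bound]\label{thm:eb}
Let $\eta^*$ be the smallest constant such that $\dist(X,\cX)\le\eta^*\|D_\rho(X)\|_F$ for all $X\in\St(m,n)$.
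\begin{enumerate}
\item[(a)] For all $A,B,\rho$, we have $4\sin(\pi/8)\le\nu\eta^*\le2\sqrt2$.
\item[(b)] Suppose that $B$ is nonsingular or $m=n$. Then $\nu\eta^*\le2$. Moreover, if $\|D_\rho(X)\|_F\le\frac\nu2\sin2\theta$ with $\theta\in[0,\pi/4]$, then $\dist(X,\cX)\le2\sin(\theta/2)$.
\item[(c)] If in addition $A$ has simple eigenvalues, then $\eta^*=4\sin(\pi/8)/\nu$.
\end{enumerate}
\end{thm}
\noindent{\it Remarks.} (i) Numerically, $4\sin(\pi/8)=1.5307\ldots$. For $n=1$ and $B=1$, part (c) replaces the constant $1/g_A$ of~\cite{BT19} by the optimal constant $2\sin(\pi/8)/g_A$.

(ii) The second assertion in (b) resembles the $\sin2\theta$ theorem of Davis and Kahan~\cite{DK70}. Together with the examples in Section~\ref{sec:examples}, it shows that in case (b) the best $\eta$ in~\eqref{eq:oldE} tends to $1/\nu$ as $\delta\to0$.

\medskip
We prove the upper bounds in Sections~\ref{sec:local}--\ref{sec:eb} and all optimality statements in Section~\ref{sec:examples}.

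\subsection{Convergence Analysis of Line-Search Methods}
Consider a sequence in $\St(m,n)$ that satisfies, for some $\mu,\kappa>0$ and all $k\ge0$,
\begin{equation}\label{eq:descent}
F(X_k)-F(X_{k+1})\ge\mu\|D_\rho(X_k)\|_F^2,\qquad \|X_{k+1}-X_k\|_F\le\kappa\|D_\rho(X_k)\|_F .
\end{equation}
The main example is the Armijo method $X_{k+1}=R(X_k,-\alpha_kD_\rho(X_k))$ with a retraction $R$ and parameters $\gamma>0$ and $\beta,c\in(0,1)$. Its step size $\alpha_k$ is the largest $\alpha\in\{\gamma,\beta\gamma,\beta^2\gamma,\ldots\}$ that decreases $F$ by at least $c\alpha\langle\nabla F(X_k),D_\rho(X_k)\rangle$. The next proposition is a standard computation (cf.~\cite{BAC19,LSW19}).

\begin{prop}\label{prop:armijo}
Suppose that $\|R(X,\xi)-X\|_F\le M_1\|\xi\|_F$ and $\|R(X,\xi)-X-\xi\|_F\le M_2\|\xi\|_F^2$ for all $X$ and all tangent vectors $\xi$ at $X$. Put $L=\|A\|_2(2M_2\|B\|_F+M_1^2\|B\|_2)$ and $\chi=\min\{1,1/(4\rho)\}$. Then the Armijo method satisfies~\eqref{eq:descent} with
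$$\mu=c\chi\min\{\gamma,\ \beta(1-c)\chi/L\},\qquad \kappa=M_1\gamma.$$
For the polar retraction one may take $M_1=2$ and $M_2=1/2$.
\end{prop}

\begin{thm}[Global Complexity]\label{thm:alg}
Suppose that~\eqref{eq:descent} holds. Put $\Delta=F(X_0)-\min F$ and $\tau=\min\{\nu/12,1/(4\kappa)\}$. Then for all $\varepsilon\in(0,\tau)$,
\begin{equation}\label{eq:count}
\#\left\{k\ge0\mid\|D_\rho(X_k)\|_F>\varepsilon\right\}\le\frac{\Delta}{\mu\tau^2}+\left(1+\frac{2\kappa\Delta}{\mu\tau}\right)\left(1+\frac9{\mu\lambda}\right)\left\lceil\log_2\frac\tau\varepsilon\right\rceil .
\end{equation}
Moreover, $X_k$ converges to some $X^*\in\cX$, and whenever $\|X_k-X^*\|_2<\sqrt2$,
\begin{equation}\label{eq:rate}
0\le F(X_{k+1})-F(X^*)\le\left(1-\mu\lambda\left(1-\tfrac12\|X_k-X^*\|_2^2\right)^2\right)\left(F(X_k)-F(X^*)\right).
\end{equation}
\end{thm}
Both results are proved in the appendix. For the polar retraction with $\gamma=1/L$ and fixed $\rho,\beta,c$, we have $\Delta\le nL$, and the bound~\eqref{eq:count} is $O\left(n(L/\lambda)^2\lceil\log_2(\tau/\varepsilon)\rceil\right)$. It counts all iterates with a large gradient, including those that follow an escape from a saddle point. It is polynomial in $n$ and $L/\lambda$, although $\cX$ may have exponentially many components.

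\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}
\subsection{Preliminary Observations}
Let $\underline b$ and $\overline b$ be the smallest and largest of $b_1,\ldots,b_m$. For $t\in[\underline b,\overline b)$, let
$$Q_t(X)=\sum_{k:\,b_k>t}x_kx_k^T$$
be the spectral projector of $XBX^T$ for the interval $(t,\infty)$. Its rank lies strictly between $0$ and $m$ and does not depend on $X$. If $X\in\cX$, then $Q_t(X)$ commutes with $A$. Since $XBX^T=\underline bI_m+\int_{\underline b}^{\overline b}Q_t(X)\,dt$, we have
\begin{equation}\label{eq:layer}
F(X)-F(Y)=\int_{\underline b}^{\overline b}\tr\left(A(Q_t(X)-Q_t(Y))\right)dt\qquad\text{for all }X,Y\in\St(m,n).
\end{equation}
Computing in the basis $x_1,\ldots,x_m$ gives
\begin{equation}\label{eq:comm}
\|[A,Q_t(X)]\|_F^2=\sum_{(k,l)\in\cP}\left|\mathbf 1_{\{b_k>t\}}-\mathbf 1_{\{b_l>t\}}\right|\left(x_k^TAx_l\right)^2 .
\end{equation}
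We use the standard fact that two projectors $Q,Q^*$ of equal rank satisfy $\|Q-Q^*\|_2=\sin\theta$, where $\theta$ is the largest principal angle between their ranges.

\subsection{Estimating a Single Block Rayleigh Quotient}
For a dominant eigenspace, the next lemma is the inequality of~\cite{WHW26}. We need it for an arbitrary invariant subspace. The eigenvalues of $A$ on such a subspace may interlace or coincide with those on its complement. We use the graph coordinates familiar from perturbation theory~\cite{St73}.

\begin{lemma}\label{lem:subspace}
Let $Q,Q^*\notin\{0,I_m\}$ be projectors of equal rank with $[A,Q^*]=0$ and $\|Q-Q^*\|_2\le\sin\theta$, where $\theta\in[0,\pi/2)$. Let $g$ be the smallest positive distance between an eigenvalue of $A$ on the range of $Q^*$ and an eigenvalue of $A$ on its kernel. Then
$$2g\cos^2\theta\,\left|\tr\left(A(Q-Q^*)\right)\right|\le\|[A,Q]\|_F^2 .$$
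\end{lemma}
\begin{proof}
Choose an orthonormal basis in which $Q^*={\rm BlkDiag}(I,0)$ and $A={\rm BlkDiag}(A_1,A_2)$ with $A_1,A_2$ diagonal. The range of $Q$ is the graph of a matrix $Z$ with $\|Z\|_2\le\tan\theta$. The matrices $C_1=(I+Z^TZ)^{-1/2}$ and $C_2=(I+ZZ^T)^{-1/2}$ have all eigenvalues at least $\cos\theta$. The columns of
$$V_1=\begin{bmatrix}I\\ Z\end{bmatrix}C_1\qquad\text{and}\qquad V_2=\begin{bmatrix}-Z^T\\ I\end{bmatrix}C_2$$
are orthonormal bases of the range and the kernel of $Q$. Put $W=A_2Z-ZA_1$ and $H=ZC_1^2$.

We bound the commutator from below in two ways. First, $V_2^TAV_1=C_2WC_1$, so
\begin{equation}\label{eq:W}
\|[A,Q]\|_F=\sqrt2\,\|V_2^TAV_1\|_F\ge\sqrt2\cos^2\theta\,\|W\|_F .
\end{equation}
Second, $H$ is the lower left block of $Q=V_1V_1^T$, and $[A,Q]$ is skew-symmetric, so
\begin{equation}\label{eq:H}
\|[A,Q]\|_F\ge\sqrt2\,\|A_2H-HA_1\|_F .
\end{equation}
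The quantity to be estimated is
$$\tr\left(A(Q-Q^*)\right)=\tr\left(C_1^2(A_1+Z^TA_2Z)\right)-\tr\left(C_1^2(I+Z^TZ)A_1\right)=\langle H,W\rangle .$$
Let $d_{ij}=(A_2)_{ii}-(A_1)_{jj}$. Then $W_{ij}=d_{ij}Z_{ij}$ vanishes unless $|d_{ij}|\ge g$. Hence
$$g\,|\langle H,W\rangle|\le\sum_{i,j}|d_{ij}H_{ij}|\,|W_{ij}|\le\|A_2H-HA_1\|_F\,\|W\|_F ,$$
and the lemma follows from~\eqref{eq:W} and~\eqref{eq:H}.
\end{proof}

\subsection{Integrating over the Spectrum of $B$}
For $X^*\in\cX$, let $g(t)\ge g_A$ be the gap in Lemma~\ref{lem:subspace} for $Q^*=Q_t(X^*)$. Define
$$\lambda(X^*)=\min_{(k,l)\in\cP}\ 2\omega_{kl}(b_k-b_l)^2\left|\int_{b_l}^{b_k}\frac{dt}{g(t)}\right|^{-1}.$$
By~\eqref{eq:lambda}, we have $\lambda(X^*)\ge\lambda$.

\begin{prop}\label{prop:pointwise}
Let $X^*\in\cX$, $X\in\St(m,n)$ and $\theta\in[0,\pi/2)$. If $\|Q_t(X)-Q_t(X^*)\|_2\le\sin\theta$ for all $t$, then
$$\lambda(X^*)\cos^2\theta\,|F(X)-F(X^*)|\le\|D_\rho(X)\|_F^2 .$$
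\end{prop}
\begin{proof}
By~\eqref{eq:layer}, Lemma~\ref{lem:subspace} and~\eqref{eq:comm},
$$2\cos^2\theta\,|F(X)-F(X^*)|\le\int_{\underline b}^{\overline b}\frac{\|[A,Q_t(X)]\|_F^2}{g(t)}\,dt=\sum_{(k,l)\in\cP}\left|\int_{b_l}^{b_k}\frac{dt}{g(t)}\right|\left(x_k^TAx_l\right)^2 .$$
By~\eqref{eq:Dnorm}, the last sum is at most $2\|D_\rho(X)\|_F^2/\lambda(X^*)$.
\end{proof}
For example, let $B=-I_n$ and suppose that the $n$-th and $(n+1)$-st largest eigenvalues of $A$ differ. At a minimizer, $\lambda(X^*)$ is four times their difference, however small the other gaps are.

To deduce~\eqref{eq:local}, define $\theta\in[0,\pi/2)$ by $\cos\theta=1-\frac12\|X-X^*\|_2^2$. Every unit vector $w\in\R^n$ satisfies
$$\langle Xw,X^*w\rangle=1-\tfrac12\|(X-X^*)w\|_2^2\ge\cos\theta .$$
So for any $J\subseteq\{1,\ldots,n\}$, the columns of $X$ and of $X^*$ indexed by $J$ span subspaces whose principal angles are at most $\theta$. If $t\ge0$, the range of $Q_t$ is such a span. If $t<0$, the range of $I_m-Q_t$ is such a span. In both cases $\|Q_t(X)-Q_t(X^*)\|_2\le\sin\theta$, and Proposition~\ref{prop:pointwise} gives~\eqref{eq:local}.

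\section{Proof of Theorem~\ref{thm:global}}\label{sec:global}
We construct a random critical point $Y$ with $\E|F(Y)-F(X)|\le2\|D_\rho(X)\|_F^2/\lambda$.

\subsection{Rounding a Single Subspace}
For every projector $Q$ on $\R^m$, there is a random set $S\subseteq\{1,\ldots,m\}$ with
$$\Pr(T\subseteq S)=\det\,(Q_{ij})_{i,j\in T}\qquad\text{for all }T\subseteq\{1,\ldots,m\},$$
and $|S|={\rm rank}\,Q$ almost surely~\cite{L03}. Its law is the \emph{determinantal measure} of $Q$. Recall that $A$ is diagonal.

\begin{lemma}\label{lem:dpp}
The set $S$ satisfies $\E\left|\sum_{i\in S}a_i-\tr(AQ)\right|\le\|[A,Q]\|_F^2/g_A$.
\end{lemma}
\begin{proof}
For $s\in\R$, let $J_s=\{i\mid a_i>s\}$ and $N_s=|S\cap J_s|$. Then $\E N_s=\sum_{i\in J_s}Q_{ii}$. Since $Q^2=Q$,
$${\rm Var}\,N_s=\sum_{i\in J_s}Q_{ii}-\sum_{i,j\in J_s}Q_{ij}^2=\sum_{i\in J_s,\,j\notin J_s}Q_{ij}^2 .$$
Let $N_s'$ be an independent copy of $N_s$. Both are integers, so
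$$\E|N_s-\E N_s|\le\E|N_s-N_s'|\le\E(N_s-N_s')^2=2\,{\rm Var}\,N_s .$$
Since $|S|=\tr\,Q$, we have $\sum_{i\in S}a_i-\tr(AQ)=\int_\R(N_s-\E N_s)\,ds$. The expected absolute value of this integral is therefore at most
$$2\int_\R{\rm Var}\,N_s\,ds=\sum_{i,j}|a_i-a_j|\,Q_{ij}^2\le\frac1{g_A}\sum_{i,j}(a_i-a_j)^2Q_{ij}^2=\frac{\|[A,Q]\|_F^2}{g_A},$$
as claimed.
\end{proof}

\subsection{Rounding All Subspaces Simultaneously}
To come from a single critical point, the rounded subspaces must remain nested. The following is Lyons's stochastic domination theorem~\cite[Section 6]{L03}, in the coupling form given by Strassen's theorem~\cite{S65}.

\begin{fact}\label{fact:lyons}
Let $Q,Q'$ be projectors on $\R^m$ with ${\rm range}\,Q\subseteq{\rm range}\,Q'$. Then their determinantal measures have a coupling $(S,S')$ in which $S\subseteq S'$ almost surely.
\end{fact}

The projectors $Q_t(X)$ form a finite chain. Apply Fact~\ref{fact:lyons} to consecutive members and join the couplings into a Markov chain. This gives nested random sets $S_t$, where $S_t$ has the determinantal law of $Q_t(X)$. As $|S_t|=\#\{k\mid b_k>t\}$, there is a random permutation $\pi$ of $\{1,\ldots,m\}$ that maps $\{k\mid b_k>t\}$ onto $S_t$ for every $t$. Let $Y=[e_{\pi(1)}\ \cdots\ e_{\pi(n)}]$, where the $e_i$ are the standard basis vectors. Then $YBY^T$ is diagonal, so $Y\in\cX$. Also $\tr(AQ_t(Y))=\sum_{i\in S_t}a_i$. By~\eqref{eq:layer}, Lemma~\ref{lem:dpp} and~\eqref{eq:comm},
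$$\E|F(Y)-F(X)|\le\frac1{g_A}\int_{\underline b}^{\overline b}\|[A,Q_t(X)]\|_F^2\,dt=\frac1{g_A}\sum_{(k,l)\in\cP}|b_k-b_l|\left(x_k^TAx_l\right)^2 .$$
By~\eqref{eq:Dnorm} and~\eqref{eq:lambda}, this is at most $2\|D_\rho(X)\|_F^2/\lambda$, which proves~\eqref{eq:global}.

\section{Proof of Theorem~\ref{thm:eb}}\label{sec:eb}
We pass to Ritz vectors, assign each of them to an eigenspace of $A$, and orthonormalize. The first step is an explicit version of~\cite[Proposition 6]{LWS15}. An extreme point argument followed by a polar decomposition was also used by de la Salle~\cite{dlS21}, to orthogonalize positive operator valued measures.

\subsection{Reduction to Ritz Vectors}
Let $q=n$ if $B$ is nonsingular or $m=n$, and let $q=m$ otherwise. In either case $\{1,\ldots,q\}$ is a union of level sets $J$ of the map $k\mapsto b_k$ on $\{1,\ldots,m\}$. Choose an orthogonal $q\times q$ matrix $V$, block diagonal with respect to these level sets, such that the columns of $Z=[x_1\ \cdots\ x_q]V$ satisfy $z_k^TAz_l=0$ whenever $k\ne l$ and $b_k=b_l$. Put
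$$v_k=\frac{\|Az_k\|_2^2-(z_k^TAz_k)^2}{g_A^2},\qquad r^2=\sum_{k=1}^qv_k\quad(r\ge0).$$
For each level set $J$, we have $g_A^2\sum_{k\in J}v_k=\sum_{k\in J,\,l\notin J}(x_k^TAx_l)^2$. Thus an unordered pair $\{k,l\}$ with $b_k\neq b_l$ contributes $(x_k^TAx_l)^2/g_A^2$ to $r^2$ exactly $n_{kl}$ times if $q=n$, and twice if $q>n$. By~\eqref{eq:Dnorm} and~\eqref{eq:nu}, the same pair contributes at least $n_{kl}\nu^2(x_k^TAx_l)^2/g_A^2$ to $\|D_\rho(X)\|_F^2$. Hence
\begin{equation}\label{eq:r}
\nu r\le\|D_\rho(X)\|_F\quad\text{if }q=n,\qquad \nu r\le\sqrt2\,\|D_\rho(X)\|_F\quad\text{if }q>n .
\end{equation}
Suppose that the columns of $Y'\in\St(m,q)$ are eigenvectors of $A$, and let $Y$ consist of the first $n$ columns of $Y'V^T$. Then $YBY^T=Y'\,{\rm Diag}(b_1,\ldots,b_q)\,Y'^T$ commutes with $A$, so $Y\in\cX$. Therefore
\begin{equation}\label{eq:toZ}
\dist(X,\cX)\le\|X-Y\|_F\le\|Z-Y'\|_F .
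\end{equation}

\subsection{Assigning Ritz Vectors to Eigenspaces}
Let $\bar a_1<\cdots<\bar a_{n_A}$ be the distinct eigenvalues of $A$, with spectral projectors $P_i$ and multiplicities $m_i$. The numbers $p_{ki}=\|P_iz_k\|_2^2$ satisfy $\sum_ip_{ki}=1$ and $\sum_kp_{ki}\le m_i$. Moreover,
\begin{equation}\label{eq:var}
v_k=\frac1{g_A^2}\sum_{i<j}(\bar a_j-\bar a_i)^2p_{ki}p_{kj}\ge\sum_{i<j}(j-i)^2p_{ki}p_{kj}.
\end{equation}
Call $\pi:\{1,\ldots,q\}\to\{1,\ldots,n_A\}$ an \emph{assignment} if $|\pi^{-1}(i)|\le m_i$ for all $i$.

\begin{lemma}\label{lem:lp}
Let $w_{ki},c_{ki}\ge0$, with $\sum_iw_{ki}\le1$ for all $k$ and $\sum_kw_{ki}\le m_i$ for all $i$. Then some assignment $\pi$ satisfies $\sum_kc_{k\pi(k)}\ge\sum_{k,i}w_{ki}c_{ki}$.
\end{lemma}
\begin{proof}
The constraint matrix for $w$ is the incidence matrix of a bipartite graph, which is totally unimodular. So $\sum w_{ki}c_{ki}$ is maximized over the feasible $w$ at a point with entries in $\{0,1\}$. Such a point is a partial assignment. It can be completed because $q\le\sum_im_i$, and completing it does not decrease the sum.
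\end{proof}

Given an assignment $\pi$, let $Z_i$ consist of the columns $z_k$ with $\pi(k)=i$. Let $\sigma_1,\ldots,\sigma_q\in[0,1]$ list the singular values of all the matrices $P_iZ_i$, zeros included. Since $Z_i$ has at most $m_i$ columns, $P_iZ_i$ has a polar factor $Y_i'$ with orthonormal columns in the range of $P_i$. The inner product $\langle Z_i,Y_i'\rangle$ is the sum of the singular values of $P_iZ_i$. Assembling the $Y_i'$ into $Y'$ and using~\eqref{eq:toZ}, we obtain
\begin{equation}\label{eq:polar}
\dist^2(X,\cX)\le2\sum_{k=1}^q(1-\sigma_k),\qquad\text{where}\quad\sum_{k=1}^q\sigma_k^2=\sum_{k=1}^qp_{k\pi(k)} .
\end{equation}

\subsection{Bounding the Distance for Arbitrary $A$}
Apply Lemma~\ref{lem:lp} with $w_{ki}=c_{ki}=p_{ki}$. Put $h_k=1-p_{k\pi(k)}$ and $h=\sum_kh_k=\sum_k(1-\sigma_k^2)$. By~\eqref{eq:var},
$$h\le\sum_k\Big(1-\sum_ip_{ki}^2\Big)=2\sum_k\sum_{i<j}p_{ki}p_{kj}\le2r^2 .$$
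Since $1-\sigma_k\le1-\sigma_k^2$, the bound~\eqref{eq:polar} gives $\dist(X,\cX)\le2r$. In view of~\eqref{eq:r}, this proves the upper bounds on $\eta^*$ in (a) and (b).

Now let $q=n$ and $\|D_\rho(X)\|_F\le\frac\nu2\sin2\theta$. Then $r\le\sin\theta\cos\theta\le1/2$, so $h\le1/2$. By~\eqref{eq:var}, $v_k\ge h_k(1-h_k)$, and summing over $k$ gives
$$h(1-h)\le r^2\le\sin^2\theta\,(1-\sin^2\theta).$$
As $h$ and $\sin^2\theta$ both lie in $[0,1/2]$, it follows that $h\le\sin^2\theta$. In particular $\sigma_k\ge\cos\theta$ for all $k$. Hence
$$\dist^2(X,\cX)\le2\sum_k\frac{1-\sigma_k^2}{1+\sigma_k}\le\frac{2\sin^2\theta}{1+\cos\theta}=4\sin^2\frac\theta2 ,$$
which completes the proof of (b).

\subsection{The Exact Constant when $A$ has Simple Eigenvalues}
For (c) we use weights that favor the large entries $p_{ki}$. Let
$$\zeta=4\sqrt2-5\in(0,1),\qquad\phi(p)=(1-\zeta)p+\zeta(3p^2-2p^3).$$
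Note that $\phi\ge0$ on $[0,1]$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:scalar}
Let $p_1,\ldots,p_N\ge0$. If $\sum_ip_i\le1$, then $\sum_i\phi(p_i)\le1$. If $\sum_ip_i=1$, then
$$1-\sum_i\phi(p_i)\sqrt{p_i}\le(4-2\sqrt2)\sum_{i<j}(j-i)^2p_ip_j .$$
\end{lemma}

Suppose that $m_i=1$ for all $i$. By the first part of Lemma~\ref{lem:scalar}, applied to the rows and columns of $(p_{ki})$, we may use Lemma~\ref{lem:lp} with $w_{ki}=\phi(p_{ki})$ and $c_{ki}=\sqrt{p_{ki}}$. Each $Z_i$ has at most one column, so the singular values in~\eqref{eq:polar} are the numbers $\sqrt{p_{k\pi(k)}}$. By the second part of Lemma~\ref{lem:scalar} and~\eqref{eq:var},
$$\dist^2(X,\cX)\le2\sum_k\Big(1-\sum_i\phi(p_{ki})\sqrt{p_{ki}}\Big)\le(8-4\sqrt2)\,r^2=16\sin^2(\pi/8)\,r^2 .$$
Together with~\eqref{eq:r}, this gives $\eta^*\le4\sin(\pi/8)/\nu$.

\section{Extremal Examples}\label{sec:examples}
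All the optimality statements come from a plane rotation. Fix $(k,l)\in\cP$. By symmetry, we may assume that $k\le n$. Order an orthonormal eigenbasis of $A$ so that its $k$-th and $l$-th vectors, $u$ and $v$, have eigenvalues that differ by $g_A$. For $\theta\in[0,\pi/2]$, replace these two vectors by
$$x_k=u\cos\theta+v\sin\theta,\qquad x_l=-u\sin\theta+v\cos\theta ,$$
and let $X(\theta)$ consist of the first $n$ vectors of the new basis. Then $X(0),X(\pi/2)\in\cX$ and $\|X(\theta)-X(0)\|_2=2\sin(\theta/2)$. A direct computation and~\eqref{eq:Dnorm} give
\begin{equation}\label{eq:example}
\begin{aligned}
|F(X(\theta))-F(X(0))|&=g_A|b_k-b_l|\sin^2\theta,\\
\|D_\rho(X(\theta))\|_F&=\sqrt{2\omega_{kl}}\,g_A|b_k-b_l|\sin\theta\cos\theta .
\end{aligned}
\end{equation}

\paragraph{Optimality in Theorem~\ref{thm:local}.}
Let $(k,l)$ attain the minimum in~\eqref{eq:lambda}. Since $1-\frac12\|X(\theta)-X(0)\|_2^2=\cos\theta$, the identities~\eqref{eq:example} give equality in~\eqref{eq:local} for every $\theta\in(0,\pi/2)$. The critical points $X(0)$ and $X(\pi/2)$ are at spectral distance $\sqrt2$ and have different values.

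\paragraph{Optimality in Theorem~\ref{thm:global}.}
Let $A$ have integer eigenvalues with $g_A=1$, and let $B={\rm Diag}(1,0,\ldots,0)$. By Proposition~\ref{prop:D}, all critical values are integers. Let $(k,l)$ attain the minimum in~\eqref{eq:lambda}. By~\eqref{eq:example}, both sides of~\eqref{eq:global} equal $1/2$ at $X(\pi/4)$.

\paragraph{Optimality in Theorem~\ref{thm:eb}.}
Let $\theta\in(0,\pi/4]$ and $X=X(\theta)$. We claim that
\begin{equation}\label{eq:distlow}
\dist(X,\cX)\ge2\sqrt{n_{kl}}\,\sin(\theta/2).
\end{equation}
Let $P$ be the spectral projector of $A$ with $Pv=v$, and let $U=I_m-2P$. Then $U$ is orthogonal and $Ux_k=x_k\cos2\theta-x_l\sin2\theta$. Take any $Y\in\cX$. Since $U$ is a function of $A$, it commutes with $YBY^T$. So $Uy_k$ is an eigenvector of $YBY^T$ with eigenvalue $b_k$. We use the triangle inequality for the angle $\angle$ between unit vectors.

If $l>n$, then $b_k\ne0$, so $Uy_k=Yw$ for a unit vector $w$. As $x_l$ is orthogonal to the range of $X$,
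$$2\theta\le\angle(Ux_k,Xw)\le\angle(x_k,y_k)+\angle(Yw,Xw).$$
One of the last two angles is at least $\theta$, and thus $\|X-Y\|_2\ge2\sin(\theta/2)$.

If $l\le n$, then $Uy_k\perp y_l$, whereas $\angle(-Ux_k,x_l)=\pi/2-2\theta$. So $\psi_1=\angle(x_k,y_k)$ and $\psi_2=\angle(x_l,y_l)$ satisfy $\psi_1+\psi_2\ge2\theta$. Decreasing them until their sum is $2\theta$ shows that $\cos\psi_1+\cos\psi_2\le2\cos\theta$. Hence $\|X-Y\|_F^2\ge4-4\cos\theta=8\sin^2(\theta/2)$. This proves~\eqref{eq:distlow}.

Now let $(k,l)$ attain the minimum in~\eqref{eq:nu}. By~\eqref{eq:example} and~\eqref{eq:distlow},
$$\frac{\dist(X(\theta),\cX)}{\|D_\rho(X(\theta))\|_F}\ge\frac{2\sin(\theta/2)}{\nu\sin\theta\cos\theta}.$$
Taking $\theta=\pi/4$ gives $\eta^*\ge4\sin(\pi/8)/\nu$. The proofs of Theorems~\ref{thm:local}--\ref{thm:eb} are now complete.

\section{Conclusion}
We determined the optimal radius and constant in the {\L}ojasiewicz inequality for Problem~\eqref{eq:problem}, proved global inequalities whose constants depend only on eigenvalue gaps, and derived a global complexity bound for line-search methods. Two questions remain. First, we do not know the exact value of $\nu\eta^*$ when $A$ has repeated eigenvalues, or when $B$ is singular and $m>n$. Second, $\lambda$ is the best constant valid at all critical points, but we have not determined the best constant at each individual critical point for general $B$.

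\section*{Appendix}
\appendix
\section{Proof of Proposition~\ref{prop:armijo}}
Write $G=\nabla F(X)$, $D=D_\rho(X)$, $G_\perp=(I_m-XX^T)G$ and $S=X^TG-G^TX$. By~\eqref{eq:D},
$$\langle G,D\rangle=\|G_\perp\|_F^2+\rho\|S\|_F^2\ge\chi\left(\|G_\perp\|_F^2+4\rho^2\|S\|_F^2\right)=\chi\|D\|_F^2 .$$
Let $H=R(X,-\alpha D)-X$. Since $\|G\|_F\le2\|A\|_2\|B\|_F$,
$$F(X+H)-F(X)=\langle G,H\rangle+\tr\left(H^TAHB\right)\le-\alpha\langle G,D\rangle+L\alpha^2\|D\|_F^2 .$$
So every $\alpha\le(1-c)\chi/L$ passes the Armijo test. Hence $\min\{\gamma,\beta(1-c)\chi/L\}\le\alpha_k\le\gamma$, which gives~\eqref{eq:descent}. The polar retraction is $R(X,\xi)=(X+\xi)(I_n+\xi^T\xi)^{-1/2}$. It satisfies
$$\|R(X,\xi)-X-\xi\|_F=\left\|(I_n+\xi^T\xi)^{1/2}-I_n\right\|_F\le\min\left\{\|\xi\|_F,\tfrac12\|\xi\|_F^2\right\},$$
which gives $M_1=2$ and $M_2=1/2$. \qed

\section{Proof of Theorem~\ref{thm:alg}}
Let $d_k=\|D_\rho(X_k)\|_F$, and call $k$ \emph{near} if $d_k\le\tau$. By~\eqref{eq:descent}, at most $\Delta/(\mu\tau^2)$ indices are not near. For each near $k$, Theorem~\ref{thm:eb}(a) gives $Y_k\in\cX$ with $\|X_k-Y_k\|_F\le1/4$. Put $f_k=F(Y_k)$. Since $(31/32)^2>8/9$, Theorem~\ref{thm:local} yields
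\begin{equation}\label{eq:near}
|F(X_k)-f_k|\le\frac{9d_k^2}{8\lambda}.
\end{equation}

We first count the distinct values $f_k$. Let $k<l$ be consecutive near indices with $f_k\ne f_l$. Theorem~\ref{thm:local} forces $\|Y_k-Y_l\|_F\ge\sqrt2$. Also $\|X_{k+1}-X_k\|_F\le\kappa\tau\le1/4$. Hence
$$\kappa\sum_{k<i<l}d_i\ge\|X_{k+1}-X_l\|_F\ge\sqrt2-\frac34>\frac12 .$$
Every $d_i$ in this sum exceeds $\tau$, so $F(X_k)-F(X_l)\ge\mu\tau/(2\kappa)$. The total decrease of $F$ is at most $\Delta$. Therefore the $f_k$ take at most $K=1+2\kappa\Delta/(\mu\tau)$ values.

Next, fix one such value $f$ and a number $s\in(0,\tau]$. Consider the indices with $s/2<d_k\le s$ and $f_k=f$. By~\eqref{eq:near}, the corresponding values $F(X_k)$ lie in an interval of length $9s^2/(4\lambda)$. By~\eqref{eq:descent}, any two of them differ by more than $\mu s^2/4$. So there are at most $1+9/(\mu\lambda)$ such indices, and
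\begin{equation}\label{eq:dyadic}
\#\{k\mid s/2<d_k\le s\}\le K\left(1+\frac9{\mu\lambda}\right).
\end{equation}
Summing over $s=2^{-j}\tau$ with $0\le j<\lceil\log_2(\tau/\varepsilon)\rceil$ proves~\eqref{eq:count}.

The bound~\eqref{eq:dyadic} also gives $\sum_kd_k<\infty$. By~\eqref{eq:descent}, $X_k$ converges to a point $X^*$, and $D_\rho(X^*)=0$. Since $F(X_k)$ is nonincreasing, $F(X_k)\ge F(X^*)$ for all $k$. Inserting~\eqref{eq:local} into the first inequality of~\eqref{eq:descent} gives~\eqref{eq:rate}. \qed

\section{Proof of Lemma~\ref{lem:scalar}}
Make three independent draws from a distribution that gives mass $p_i$ to $i$. The probability that at least two draws equal $i$ is $3p_i^2-2p_i^3$. These events are disjoint for different $i$, so $\sum_i(3p_i^2-2p_i^3)\le1$. Hence $\sum_i\phi(p_i)\le1$.

Now let $\sum_ip_i=1$. For $i<j$ we have $(j-i)^2\ge1+3\sum_{l:\,i<l<j}p_l$. By Newton's identities,
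\begin{align*}
\sum_{i<j}(j-i)^2p_ip_j&\ge\sum_{i<j}p_ip_j+3\sum_{i<l<j}p_ip_lp_j\\
&=\frac12\Big(1-\sum_ip_i^2\Big)+\frac12\Big(1-3\sum_ip_i^2+2\sum_ip_i^3\Big)=\sum_ip_i(1-p_i)^2 .
\end{align*}
It therefore suffices to show that $p-\phi(p)\sqrt p\le(4-2\sqrt2)\,p(1-p)^2$ on $[0,1]$. With $y=\sqrt p$, the right side minus the left side equals
\begin{align*}
&y^2(1-y)\left[(4-2\sqrt2)(1-y)(1+y)^2+\zeta y(1+y)(2y^2-1)-1\right]\\
&\qquad=y^2(1-y)\left(\sqrt2\,y-1\right)^2\left(\zeta y^2+y+3-2\sqrt2\right),
\end{align*}
as one checks by expanding with $\zeta=4\sqrt2-5$. Every factor in the last expression is nonnegative on $[0,1]$. \qed

\begin{thebibliography}{99}
\bibitem{AMS08} P.-A. Absil, R.~Mahony, and R.~Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem{AV22} F.~Alimisis and B.~Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

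\bibitem{BT19} M.~V. Balashov and A.~A. Tremba. Error bound conditions and convergence of optimization methods on smooth and proximally smooth manifolds. arXiv:1912.04660, 2019.

\bibitem{BAC19} N.~Boumal, P.-A. Absil, and C.~Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 39:1--33, 2019.

\bibitem{DK70} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{dlS21} M.~de~la Salle. Orthogonalization of positive operator valued measures. arXiv:2103.14126, 2021.

\bibitem{JD15} B.~Jiang and Y.-H. Dai. A framework of constraint preserving update schemes for optimization on Stiefel manifold. \emph{Math. Program.}, 153:535--575, 2015.

\bibitem{LSW19} H.~Liu, A.~M.-C. So, and W.~Wu. Quadratic optimization with orthogonality constraint: explicit {\L}ojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods. \emph{Math. Program.}, 178:215--262, 2019.

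\bibitem{LWS15} H.~Liu, W.~Wu, and A.~M.-C. So. Quadratic optimization with orthogonality constraints: explicit {\L}ojasiewicz exponent and linear convergence of line-search methods. arXiv:1510.01025, 2015. Also in \emph{Proc. ICML}, PMLR 48:1158--1167, 2016.

\bibitem{L03} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 98:167--212, 2003.

\bibitem{St73} G.~W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Rev.}, 15:727--764, 1973.

\bibitem{S65} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{WHW26} X.~Wang, J.~Hu, and H.-T. Wai. Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406, 2026.

\bibitem{ZRS16} H.~Zhang, S.~J. Reddi, and S.~Sra. Riemannian SVRG: fast stochastic optimization on Riemannian manifolds. In \emph{Advances in Neural Information Processing Systems 29}, 2016.
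\end{thebibliography}

\end{document}
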